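# Algebraic Curves and Optimal Truncation Rates for Moment Transforms of Linear Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Legendre-moment transform turns a linear ensemble with polynomial coefficients into a banded system, whose truncation error decays factorially. We study how far this rate can be improved or extended by changing the basis. For time-varying ensembles built from finitely many bounded measurable modes, we bound from below the error of every linear reduced model that does not depend on the time schedule. We assume that the members are controllable and completely reducible, and that their spectra satisfy a finite logarithmic energy condition. A factorial rate is then possible if and only if the spectral invariants of the modes lie on an algebraic curve. For scalar single-input ensembles, the optimal error in dimension $N$ is $N^{-(1/D+o(1))N}$, where $D$ is the degree of the curve. Thus the modes $\beta$ and $|\beta|$ admit a factorial rate, whereas $\beta$ and $e^\beta$ do not. For generic polynomial ensembles with at least two modes, Legendre truncation has the optimal exponent among all such models. For time-invariant ensembles we prove corresponding limits on truncation estimates that are uniform over the moments.

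**Key words.** Ensemble systems, method of moments, banded matrix, Kolmogorov width, algebraic curve

## 1. Introduction

An ensemble system is a continuum of systems driven by one common input, so any computation with it requires a finite-dimensional model. Ning, Cheng, Zhang, and Li [1] obtain such models by expanding the state in Legendre polynomials. When the system matrix $A(t,\beta)$ is a polynomial of degree $N_1$ in the parameter $\beta$, their moment system is banded. In the time-invariant Hermitian case, they combine the band with decay estimates for matrix exponentials [3, 14] to bound the truncation error. With its free parameter optimized, their bound decays like $N^{-N/N_1}$ in the number $N$ of moments, up to exponential factors. It is natural to ask whether another basis gives a better exponent, and whether a basis adapted to the ensemble removes the need for polynomial coefficients.

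Earlier work mostly supplies upper bounds. Krylov spaces give factorial convergence for one bounded generator and a fixed input matrix [8]. Orthogonal polynomials on algebraic curves have short recurrences [6, 9], and Altschuler and Parrilo [2] bound the approximate rank of kernels on a variety by its Hilbert function. Widths of reachable sets are related to Hankel singular values in [15] and estimated from above for bilinear systems in [16]. Two-sided factorial estimates are known for the exponential kernel in one real or complex variable [7, 10], which corresponds to a single scalar mode. We are not aware of a converse that deduces algebraic structure from the rate.

In this paper we prove such a converse and obtain three results.

- **Time-varying ensembles.** Under Assumption 3.1 (complete reducibility, controllability of the members, and finite logarithmic energy), schedule-independent linear models can converge factorially exactly when the spectral invariants of the modes lie on an algebraic curve (Theorem 3.2). No smoothness in $\beta$ is assumed. The exponent is found exactly for one input and commuting modes, and within a factor $mn$ for $m$ inputs and $n$ states.
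- **Optimality of Legendre moments.** For generic polynomial ensembles with at least two modes, no such model has a better exponent than Legendre truncation (Corollary 3.9).
- **Time-invariant ensembles.** For generic symmetric polynomial ensembles with $n\ge2$, no moment transform improves the exponent $1/N_1$ in the uniform truncation estimate. For $A(\beta)=\operatorname{diag}(\beta,2+e^\beta)$, no moment transform gives any positive exponent (Theorem 4.2 and Example 4.3).

Section 2 introduces general moment transforms and proves the upper bounds. Section 3 contains the main lower bound and its consequences. Section 4 treats time-invariant ensembles. The appendix supplies the algebra needed for noncommuting modes.

## 2. Moment Dynamics in a General Basis

Let $K=[-1,1]$, fix $T>0$, and consider
$$
\frac{\mathrm d}{\mathrm dt}x(t,\beta)=\sum_{i=1}^r\alpha_i(t)A_i(\beta)\,x(t,\beta)+B(\beta)u(t). \tag{2.1}
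$$
The *modes* $A_i$ belong to $L^\infty(K,\mathbb R^{n\times n})$, and $B$ has columns $b_1,\dots,b_m\in L^2(K,\mathbb C^n)$. The *schedule* $\alpha$ is measurable, with $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. Every bounded polynomial system matrix of [1, Proposition 2.6] has this form, and $r=1$ is the time-invariant case.

We allow complex states and bases, which only strengthens the lower bounds. We fix Borel representatives of the data with $\|A_i(\beta)\|\le\Delta$ for all $\beta$. The letter $C$ denotes constants that may change from line to line. They never depend on the orders $k,N$ or on the approximating subspace.

### 2.1. Bandwidth and the Coefficient Curve

A *moment transform* is given by an orthonormal basis $\{\phi_k\}_{k\ge0}$ of $L^2(K)$, with moments $\int_K\bar\phi_k\,x\,\mathrm d\beta$. It has *half-bandwidth* $w$ if $\int_K\bar\phi_kA_i\phi_l\,\mathrm d\beta=0$ for all $i$ whenever $|k-l|>w$. For polynomial modes of degree $N_1$, the Legendre basis has $w=N_1$.

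**Definition 2.1 (Coefficient Degree).** Let $a:K\to\mathbb R^{rn^2}$ list the entries of the modes, and suppose that its level sets are null. Let $Z$ be the smallest complex algebraic set containing $a(\beta)$ for almost every $\beta$. If $Z$ is a curve, $D$ is the sum of the degrees of its components. Otherwise $D=\infty$.

By minimality, $Z$ has no isolated points. By Hilbert's theorem, the space $\{P\circ a:\deg P\le k\}$ has dimension $Dk+O(1)$ if $D<\infty$, and its dimension grows at least quadratically otherwise.

The next proposition will show that our lower bounds can be attained by banded transforms. Its dimension count is in the spirit of Burchnall and Chaundy [4], and its construction is a variant of those in [6, 9].

**Proposition 2.2.** *Suppose that $a$ is injective off a null set. A banded moment transform exists if and only if $D<\infty$. In that case the least half-bandwidth is $D$, and some real basis has half-bandwidth $D+1$ or less.*

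*Proof.* (Necessity.) Let the half-bandwidth be $w$. Let $S_j$ be the set where $\phi_0,\dots,\phi_j$ do not all vanish, and define $Z_j$ like $Z$, using only $\beta\in S_j$. By Fubini's theorem, some combination $g$ of $\phi_0,\dots,\phi_j$ is nonzero almost everywhere on $S_j$.

For $\deg P\le k$, the function $(P\circ a)g$ lies in the span of $\phi_0,\dots,\phi_{j+wk}$, and it is zero only if $P$ vanishes on $Z_j$. Hence $Z_j$ is a curve of degree at most $w$ without isolated points. An increasing sequence of such curves stabilizes. Since $\bigcup_jS_j$ has full measure, the limit is $Z$, so $D\le w$.

(Sufficiency.) On the normalization of the projective closure of $Z$, write the divisor of the hyperplane at infinity as $Q_1+\dots+Q_D$. Extend $Q_j$ periodically to $j\in\mathbb Z$, and define divisors by $E_0=0$ and $E_j-E_{j-1}=Q_j$. Put
$$
F_j=\{f\in\mathbb C[Z]:\operatorname{div}f+E_j\ge0\}.
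$$
Then $F_{-D}=0$, $\dim F_j/F_{j-1}\le1$, and $\bigcup_jF_j=\mathbb C[Z]$. Multiplication by a coordinate maps $F_j$ into $F_{j+D}$.

The map $f\mapsto f\circ a$ embeds $\mathbb C[Z]$ in $L^2(K)$. Its image is dense, because every Borel function on $K$ agrees almost everywhere with a Borel function of $a$, by injectivity. Gram–Schmidt orthonormalization along the $F_j$ therefore gives a basis. In this basis, multiplication by an entry of a mode raises the index by at most $D$. These multiplication operators are self-adjoint, so the half-bandwidth is $D$.

For a real basis, list the nonreal $Q_j$ in adjacent conjugate pairs and keep only the conjugation-invariant $E_j$. The dimensions now increase by at most two at each step, which costs at most one more diagonal. ∎

### 2.2. Reduced Models and Their Exponents

Let $\mathcal R\subset L^2(K,\mathbb C^n)$ be the set of states $x(T,\cdot)$ reached from $0$, using any schedule and any bounded input with $\int_0^T\sum_j|u_j|\,\mathrm dt\le1$.

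**Definition 2.3 (Optimal Exponents).** Set
$$
d_N=\inf_{\dim V\le N}\ \sup_{x\in\mathcal R}\operatorname{dist}(x,V),
$$
and let $\underline\gamma$ and $\overline\gamma$ be the lower and upper limits of $\log(1/d_N)/(N\log N)$.

Any model whose reconstructed states lie in an $N$-dimensional subspace has worst-case error at least $d_N$. The subspace may depend on the modes, $B$, $T$, and $N$. Like the Legendre basis, it may not depend on the schedule. A *factorial rate* means a positive exponent.

For a word $\sigma=(i_1,\dots,i_l)$ of length $|\sigma|=l$, write $A_\sigma=A_{i_1}\cdots A_{i_l}$. The empty word gives $I$. Define
$$
h(k)=\dim\operatorname{span}\{A_\sigma:|\sigma|\le k\},\qquad \delta=\limsup_{k\to\infty}\frac{h(k)}{k},
$$
where the span is taken in $L^\infty(K,\mathbb C^{n\times n})$. For $n=1$ we have $\delta=D$.

**Proposition 2.4.** *If a finite-dimensional space $V$ contains $A_\sigma b_j$ for all $j$ and all $|\sigma|\le k$, then Galerkin truncation on $V$ has error at most $C^{k+1}/k!$ on $\mathcal R$. Consequently $\underline\gamma\ge1/(m\delta)$.*

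*Proof.* Apply the exact and truncated transition operators to $b_j$. Their Peano–Baker series agree through order $k$, and in each series the term of order $l$ has norm at most $(\Delta T)^l\|b_j\|/l!$. This gives the error bound. The smallest admissible $V$ has dimension at most $mh(k)$, which gives the second claim. ∎

## 3. Lower Bounds for Reduced Models

### 3.1. The Algebraic Dichotomy

Let $\mathcal F$ be the algebra of noncommutative complex polynomials in $r$ variables. For $P\in\mathcal F$, write $P(\beta)=P(A_1(\beta),\dots,A_r(\beta))$. Let $\|P\|_1$ be the sum of the moduli of its coefficients. This norm is submultiplicative.

**Assumption 3.1.**

- **(H1)** For almost every $\beta$, the space $\mathbb C^n$ is a direct sum of subspaces that are invariant and irreducible under $A_1(\beta),\dots,A_r(\beta)$. Each has dimension at most $\nu$.
- **(H2)** For almost every $\beta$, the vectors $A_\sigma(\beta)b_j(\beta)$ span $\mathbb C^n$.
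- **(H3)** For some $X\in\mathcal F$, the resultant $R(\beta,\beta')$ of the characteristic polynomials of $X(\beta)$ and $X(\beta')$ satisfies $\log|R|\in L^1(K\times K)$.

Condition (H1) holds with $\nu=n$ if each mode is symmetric or skew-symmetric. It holds with $\nu=1$ if the modes commute and are diagonalizable. Condition (H2) is necessary for ensemble controllability.

Condition (H3) says that the eigenvalue distribution of $X$ has finite logarithmic energy. It holds if $X(\beta)$ is real-analytic on $K$ and has no constant eigenvalue, because $R$ is then a nonzero analytic function. For $n=1$ it holds whenever one mode equals $\beta$, however rough the others are.

Call the modes *spectrally algebraic* if the points
$$
\bigl(\operatorname{tr}A_\sigma(\beta)|_U\bigr)_{|\sigma|\le n^2}
$$
all lie on one algebraic curve. Here $\beta$ ranges over some set of full measure, and $U$ over the irreducible invariant subspaces at $\beta$. For commuting modes, this says that the joint eigenvalues lie on an algebraic curve.

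**Theorem 3.2.** *Under Assumption 3.1, for every $0<\kappa<\delta/\nu$ there is a constant $C$ such that*
$$
d_N\ge C^{-N}N^{-N/\kappa}\quad\text{for all large }N. \tag{3.1}
$$
*Hence*
$$
\frac1{m\delta}\le\underline\gamma\le\overline\gamma\le\frac\nu\delta. \tag{3.2}
$$
*If the modes are spectrally algebraic, then $\underline\gamma>0$. Otherwise $\overline\gamma=0$.*

### 3.2. Proof of the Lower Bound

We first show that a space approximating $\mathcal R$ also approximates the vectors $A_\sigma b_j$, with a loss of about $k^k$ for words of length $k$. We then show that no space of dimension $\kappa k$ approximates these vectors better than exponentially.

**Lemma 3.3.** *Let $G(s)=\sum_qG_qs^q$ take values in a Hilbert space. Suppose that $\|G_q\|\le M\Delta^q/q!$ for all $q$, and that $\|G(s)\|\le\varepsilon$ on $[0,T]$. Then for $J\ge1$ and $q\le J$,*
$$
\|G_q\|\le C^J(\varepsilon+M/J!),\qquad C=C(T,\Delta).
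$$

*Proof.* On $[0,T]$, the Taylor polynomial of degree $J$ is bounded by $\varepsilon+Me^{\Delta T}(\Delta T)^J/J!$. By the Bernstein–Walsh and Cauchy inequalities, the coefficients of a scalar polynomial of degree at most $J$ are bounded by $C^J$ times its maximum on $[0,T]$. Apply this after pairing with a unit vector. ∎

**Lemma 3.4.** *If every point of $\mathcal R$ is within $\varepsilon$ of a finite-dimensional space $V$, then for $k\ge1$ and $|\sigma|\le k$,*
$$
\operatorname{dist}(A_\sigma b_j,V)\le C^k\bigl(k^k\varepsilon+k^{-k}\bigr).
$$

*Proof.* Short input pulses show that the closure of $\mathcal R$ contains $e^{t_1A_{i_1}}\cdots e^{t_lA_{i_l}}b_j$ whenever all $t_i\ge0$ and $\sum_it_i\le T$. Let $\Pi$ be the orthogonal projection onto $V$. For $\sigma=(i_1,\dots,i_l)$, put
$$
G(s)=(I-\Pi)(e^{sA_{i_1}/k}-I)\cdots(e^{sA_{i_l}/k}-I)b_j .
$$
Expanding the product gives $\|G(s)\|\le2^k\varepsilon$ on $[0,T]$. Moreover, $\|G_q\|\le\|b_j\|\Delta^q/q!$ and $G_l=k^{-l}(I-\Pi)A_\sigma b_j$. Apply Lemma 3.3 with $J=2k$, and use $(2k)!\ge(2k/e)^{2k}$. ∎

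The next proposition is the main step. Its proof multiplies polynomials that each vanish on a group of points, a device familiar from Castelnuovo's bound [17, Chapter III]. Here the groups are chosen at random, and (H3) controls the size of the coefficients.

**Proposition 3.5.** *Let Assumption 3.1 hold, and let $0<\kappa<\delta/\nu$. For all large $k$, every subspace $V$ with $\dim V\le\kappa k$ satisfies*
$$
\eta:=\max_{|\sigma|\le k,\ j}\operatorname{dist}(A_\sigma b_j,V)\ge C^{-k}.
$$

*Proof.* Put $c=2n^2+2n\deg X$. Fix $q\ge1$ and $\theta\in(0,1)$ such that, with $h=h(q)$,
$$
\frac{(1-\theta)h}{\nu(q+c)}>\kappa. \tag{3.3}
$$

A *node* $z$ consists of a point $\beta_z\in K$ and an $n_z\times n$ matrix $Y_z$ with orthonormal rows, whose kernel is invariant under all $A_i(\beta_z)$. The formula $P(z)=Y_zP(\beta_z)Y_z^*$ defines a unital homomorphism on $\mathcal F$, and $Y_zP(\beta_z)=P(z)Y_z$.

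*Step 1: one group of nodes.* A *group* over $(\beta_1,\dots,\beta_h)\in K^h$ consists of the following data:

- at most $h$ nodes over these points, with $\sum_zn_z\ge h/\nu$;
- polynomials $L_z$ of degree at most $q+2n^2$ such that $\sum_zL_z=1$, $L_z(z)=I$, and $L_z(z')=0$ at the other nodes $z'$;
- for each standard basis vector $e$ of $\mathbb C^{n_z}$, polynomials $U_{z,e,j}$ of degree at most $n$ such that $Y_z\sum_jU_{z,e,j}(\beta_z)b_j(\beta_z)=e$.

We show that groups exist over a set of tuples of positive measure. Choose an $h$-dimensional space $W\subset\mathcal F$ of polynomials of degree at most $q$, no nonzero element of which vanishes almost everywhere. If evaluation at some points has a nonzero joint kernel in $W$, a positive measure of further points reduces that kernel. By Fubini's theorem, evaluation on $W$ is injective for a positive measure of $h$-tuples.

Take such a tuple, with (H1) and (H2) valid at each point. Every irreducible summand defines a node, whose kernel is the sum of the other summands. Evaluation at all these nodes is injective on $W$. Choose a minimal subfamily with this property. Then
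$$
h\le\sum_zn_z^2\le\nu\sum_zn_z .
$$
By minimality, for each $z$ some $Q_z\in W$ is nonzero at $z$ and zero at the other nodes. The $Q_z$ are independent, so there are at most $h$ nodes.

By Burnside's theorem, the words evaluated at $z$ span the full matrix algebra. Words of length at most $n^2$ suffice, since the increasing chain of their spans stabilizes. The matrix algebra is simple, so some combination $L_z$ of products $PQ_zP'$, with $\deg P,\deg P'\le n^2$, equals $I$ at $z$. Replace one $L_z$ by $1$ minus the sum of the others. This keeps the values at the nodes and gives $\sum_zL_z=1$. Finally, (H2) provides the $U_{z,e,j}$.

Let $\mathcal G_M$ be the set of tuples admitting a group whose polynomials all have norm at most $M$. Such a group solves polynomial equations in the values of $A_i$ and $B$ at the tuple, with unknowns in a compact set. Hence $\mathcal G_M$ is the preimage of a closed set under a Borel map. We fix $M$ such that $\mathcal G_M$ has positive measure.

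*Step 2: separating two points.* Let $\chi_\beta$ be the characteristic polynomial of $X(\beta)$. The resultant identity gives $f\chi_\beta+g\chi_{\beta'}=R(\beta,\beta')$, where $f$ and $g$ have degree less than $n$ and uniformly bounded coefficients. When $R(\beta,\beta')\ne0$, put $S_{\beta,\beta'}=g(X)\chi_{\beta'}(X)/R(\beta,\beta')$. This polynomial has degree at most $2n\deg X$. By the Cayley–Hamilton theorem,
$$
S_{\beta,\beta'}(\beta)=I,\qquad S_{\beta,\beta'}(\beta')=0,\qquad \|S_{\beta,\beta'}\|_1\le\frac{C}{|R(\beta,\beta')|}. \tag{3.4}
$$

*Step 3: many groups.* Fix representatives of a basis of $V$, so that its elements have point values. Let $v_{\sigma,j}$ be the projection of $A_\sigma b_j$ onto $V$, and put
$$
\rho(\beta)=\sum_{|\sigma|\le k}\sum_j|A_\sigma(\beta)b_j(\beta)-v_{\sigma,j}(\beta)|.
$$
Then $\int_K\rho\le C^k\eta$.

Let $\ell=\lfloor(k-n)/(q+c)\rfloor$. Draw $\ell$ tuples $(\beta^s_1,\dots,\beta^s_h)$ independently and uniformly from $\mathcal G_M$. For $s\ne s'$, set
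$$
\psi_{ss'}=\sum_{i,i'}\log^+\frac1{|R(\beta^s_i,\beta^{s'}_{i'})|}.
$$
The sampled points have bounded densities, so (H3) bounds the mean of $\psi_{ss'}$ by a constant. By Markov's inequality, there is an outcome with
$$
\sum_{s\ne s'}\psi_{ss'}\le C\ell^2,\qquad \sum_{s,i}\rho(\beta_i^s)\le C^k\eta. \tag{3.5}
$$
Fix this outcome, and a group with norm bound $M$ over each tuple. By (3.5), at least $(1-\theta)\ell$ indices $s$ satisfy $\sum_{s'\ne s}\psi_{ss'}\le C\ell/\theta$. Call these groups *regular*.

For a node $z$ in a regular group $s$, define
$$
\Lambda_z=L_z\prod_{s'\ne s}\Bigl(\sum_{z'\text{ in group }s'}L_{z'}\,S_{\beta_z,\beta_{z'}}\Bigr),
$$
with the factors in any fixed order. Its values at the nodes are as follows.

- At $z$, the factor indexed by $s'$ equals $\sum_{z'}L_{z'}(z)=I$. Hence $\Lambda_z(z)=I$.
- At a node $z''$ of a group $s'\ne s$, that factor equals $S_{\beta_z,\beta_{z''}}(z'')=0$.
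- At the other nodes of group $s$, the factor $L_z$ vanishes.

Furthermore, (3.4) and regularity give
$$
\deg\Lambda_z\le\ell(q+c)\le k-n,\qquad \|\Lambda_z\|_1\le M\prod_{s'\ne s}\bigl(ChMe^{\psi_{ss'}}\bigr)\le C^k.
$$

*Step 4: a rank comparison.* For $z$ in a regular group, put
$$
f_{z,e}(\beta)=\sum_j(\Lambda_zU_{z,e,j})(\beta)\,b_j(\beta).
$$
This is a combination of the $A_\sigma b_j$ with $|\sigma|\le k$, with coefficients bounded by $C^k$. The number $N'$ of pairs $(z,e)$ satisfies
$$
(1-\theta)\ell h/\nu\le N'\le\ell hn.
$$
By (3.3), $N'>\kappa k$ for large $k$.

Form the $N'\times N'$ matrix whose $(z,e)$ column lists the vectors $Y_{z'}f_{z,e}(\beta_{z'})$ over all nodes $z'$ of regular groups. It is the identity matrix. Now replace each $A_\sigma b_j$ by $v_{\sigma,j}$. The new matrix has rank at most $\dim V<N'$, so it differs from the identity by at least $1$ in operator norm. By (3.5), each entry has changed by at most $C^k\eta$. Thus $N'C^k\eta\ge1$, which proves the claim. ∎

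*Proof of Theorem 3.2.* Let $\dim V\le N$, put $k=\lceil N/\kappa\rceil$, and let $\varepsilon=\sup_{x\in\mathcal R}\operatorname{dist}(x,V)$. Lemma 3.4 and Proposition 3.5 give
$$
C^{-k}\le k^k\varepsilon+k^{-k}.
$$
For large $k$ the last term is less than half of the left side, and (3.1) follows. Letting $\kappa$ increase to $\delta/\nu$ and using Proposition 2.4 gives (3.2). By Proposition A.1, $\delta<\infty$ if and only if the modes are spectrally algebraic. ∎

### 3.3. Consequences and Examples

For one input and commuting diagonalizable modes, the two ends of (3.2) coincide. In the scalar case the statement is particularly simple.

**Corollary 3.6.** *Let $n=m=1$. Suppose that $b_1\ne0$ almost everywhere and that $\log|a(\beta)-a(\beta')|\in L^1(K\times K)$. Then*
$$
\lim_{N\to\infty}\frac{\log(1/d_N)}{N\log N}=\frac1D,\qquad\text{where }1/\infty=0.
$$

*Proof.* The average of $\log|\vartheta\cdot y|$ over unit vectors $\vartheta\in\mathbb R^r$ is $\log|y|$ minus a constant. Hence (H3) holds with $X=\vartheta\cdot a$ for some $\vartheta$. Apply (3.2) with $\nu=1$ and $\delta=D$. ∎

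**Example 3.7.** Let the scalar modes be $\beta$ and $f(\beta)$, with $B=1$. The first mode alone gives the controllable ensemble of [1, Example 2.9]. The optimal exponents are:

| $f(\beta)$ | $\beta^j$, $j\ge1$ | $\lvert\beta\rvert$ | $(1+25\beta^2)^{-1}$ | $e^\beta$ |
|---|---|---|---|---|
| exponent | $1/j$ | $1/2$ | $1/3$ | $0$ |

A corner or a nearby pole is thus compatible with a factorial rate, while an entire transcendental coefficient rules it out.

**Example 3.8 (Bloch Ensemble).** Let $\Omega_x,\Omega_y,\Omega_z$ generate the rotations of $\mathbb R^3$. Consider the Bloch ensemble [11] with frequency $\beta$ and a positive real-analytic field profile $\epsilon(\beta)$. Its modes are
$$
\beta\Omega_z+\epsilon(\beta)(v_i\Omega_x+v_i'\Omega_y),\qquad i=1,2,3,
$$
where the pairs $(v_i,v_i')$ are not collinear. With $B=(0,0,1)'$, the number $d_N$ is the width of the set of profiles reachable from $B$ within time $T$, using pulses valued in the triangle spanned by these pairs.

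A factorial rate is possible if and only if $\epsilon$ is an algebraic function. Indeed, if $\epsilon$ is algebraic, then $\delta\le9D<\infty$ and Proposition 2.4 applies. Suppose that it is not. The modes are skew-symmetric and act irreducibly, so (H1) and (H2) hold. Condition (H3) holds for
$$
X=-(\beta\Omega_z)^2-(\epsilon\Omega_x)^2-(\epsilon\Omega_y)^2=\operatorname{diag}(\beta^2+\epsilon^2,\ \beta^2+\epsilon^2,\ 2\epsilon^2).
$$
The $(2,2)$ entries of $(\beta\Omega_z)^{2i}(\epsilon\Omega_x)^{2j}$ are the independent functions $\pm\beta^{2i}\epsilon^{2j}$. Hence $\delta=\infty$ and $\overline\gamma=0$. This applies, for instance, to a Gaussian profile.

We now return to the polynomial class of [1].

**Corollary 3.9.** *Fix $r\ge2$ and $n,N_1\ge1$. For all tuples of polynomial modes of degree at most $N_1$ outside a proper algebraic subset, and for every nonzero polynomial $B$,*
$$
\underline\gamma=\overline\gamma=\frac1{nN_1}.
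$$
*Legendre truncation attains this exponent.*

*Proof.* Vector polynomials of degree at most $kN_1+\deg B$ form a space of dimension $nN_1k+O(1)$ to which Proposition 2.4 applies. This gives the exponent $1/(nN_1)$ for Legendre truncation.

For the converse, assume that the coefficient of $\beta^{N_1}$ in $A_1$ is invertible. Then $A_1$ has no constant eigenvalue, so (H3) holds. By division with remainder, the matrix polynomials form a free left $\mathbb C[A_1]$-module of rank $n^2N_1$. A basis consists of the matrix units multiplied by $1,\beta,\dots,\beta^{N_1-1}$. Consider two conditions:

- (a) some $n^2N_1$ of the products $A_\sigma$ are independent over $\mathbb C[A_1]$;
- (b) the matrices $A_\sigma(1)$ span $\mathbb C^{n\times n}$.

For fixed words, each condition is the nonvanishing of a determinant that depends rationally on the coefficients of the modes. Both therefore hold generically if they hold in one example.

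Take $A_1=\beta^{N_1}\Gamma$ and $A_2=\beta\mathbf 1$, where $\Gamma=\operatorname{diag}(1,\dots,n)$ and $\mathbf 1$ is the all-ones matrix. For $0\le i,j<n$ and $l\ge1$,
$$
A_1^iA_2^lA_1^j=n^{l-1}\beta^{N_1(i+j)+l}\,\Gamma^i\mathbf 1\Gamma^j .
$$
The matrices $\Gamma^i\mathbf 1\Gamma^j$ span $\mathbb C^{n\times n}$, by the Vandermonde determinant. So (b) holds. Also, the words span a submodule of finite codimension, which gives (a).

By (b), the modes generate $\mathbb C^{n\times n}$ at all but finitely many $\beta$. This gives (H1) with $\nu=n$, and (H2). By (a), $h(k)\ge n^2N_1k-O(1)$. Theorem 3.2 now yields $\overline\gamma\le n/(n^2N_1)$. ∎

**Remark 3.10.** Condition (H3) cannot simply be dropped. Let $\epsilon_1,\epsilon_2,\dots$ be the binary digits of $(\beta+1)/2$, and put $s(\beta)=\sum_j\epsilon_je^{-8^j}$. Take the scalar modes $s$ and $e^s$, with $B=1$. Then $D=\infty$, since an algebraic curve meets a compact arc of the exponential curve in finitely many points. Yet functions that are constant on dyadic intervals give $d_N=O(e^{-N^3})$.

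## 4. Truncation Error of Time-Invariant Ensembles

Let $r=1$ and write $A=A_1$. For one fixed $B$, Proposition 2.4 reduces to the Krylov bound and always gives a factorial rate. The estimate in [1, section 4] is stronger, because one basis serves for data placed at any moment. We now show that this uniform estimate has algebraic limits of its own.

Let $\hat A$ be the matrix of $A$ under a moment transform, and let $\hat A_N$ be its truncation to the first $N$ moments.

**Definition 4.1 (Rate of a Transform).** The transform has *rate* $\gamma>0$ if
$$
\|(e^{t\hat A}-e^{t\hat A_N})\xi\|\le C^N\bigl((N-l)!\bigr)^{-\gamma}\|\xi\| \tag{4.1}
$$
for all $t\in[0,T]$, all $0\le l<N$, and all $\xi$ whose only nonzero moment has index $l$.

Half-bandwidth $w\ge1$ gives rate $1/w$. Indeed, the two exponential series agree in all orders below $J=\lceil(N-l)/w\rceil$, and $(N-l)!\le w^{wJ}(J!)^w$. In the next theorem, the transform is not assumed to be banded.

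**Theorem 4.2.** *Suppose that some moment transform has rate $\gamma$.*

1. *If $A$ is a polynomial of degree $N_1\ge1$ whose leading coefficient is not nilpotent, then $\gamma\le1/D$. Here $D=N_1/g$, where $g$ is the greatest common divisor of the degrees of the nonzero elements of the algebra generated by the entries of $A$.*
2. *If $A$ is diagonal and $\log|a(\beta)-a(\beta')|\in L^1(K\times K)$, then $D<\infty$ and $\gamma\le1/D$.*
3. *If $A$ is symmetric and (H3) holds with $X=A$, then there is a plane algebraic curve containing all pairs of eigenvalues of $A(\beta)$, for almost every $\beta$.*

*In cases 1 and 2, the rate $1/D$ is attained if $a$ is injective off a null set.*

*Proof.* The last statement follows from Proposition 2.2. For the others, let $V_N=\operatorname{span}\{\phi_0,\dots,\phi_{N-1}\}$, and for $M\ge1$ let
$$
\mathcal S(M)=\{f\in L^2(K):|\langle f,\phi_k\rangle|\le M^{k+1}(k!)^{-\gamma}\text{ for all }k\}.
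$$
Elements of $\mathcal S(M)$ lie within $C^{N+1}(N!)^{-\gamma}$ of $V_N$.

Call a uniformly bounded family of functions $v$ *tame* if it satisfies, with one constant $C$,
$$
|\langle v\phi_l,\phi_k\rangle|\le C^k\bigl((k-l)!\bigr)^{-\gamma}\qquad(k>l).
$$
Multiplication by a tame family maps $\mathcal S(M)$ into some $\mathcal S(M')$. To see this, split the expansion of $f$ at index $k$ when estimating $\langle vf,\phi_k\rangle$. For the indices $l<k$, use $1/(l!(k-l)!)\le2^k/k!$. For the rest, use the bound on $v$ and the distance of $f$ from $V_k$.

Taking $N=k$ in (4.1) shows that the entries of $e^{tA}$, $0\le t\le T$, are tame. The entries of $A$ are then tame too: apply Lemma 3.3 to $t\mapsto\langle[e^{tA}]_{ij}\phi_l,\phi_k\rangle$, with $q=1$ and $J=\lceil\gamma\rceil(k-l)$.

*Cases 2 and 3.* Put $b=\sum_k\zeta_k(k!)^{-\gamma}\phi_k$, with the $\zeta_k$ independent and uniform on $[0,1]$. At almost every $\beta$ the series converges absolutely and some $\phi_k(\beta)$ is nonzero. By Fubini's theorem, we can fix an outcome for which $b\in\mathcal S(1)$ is nonzero almost everywhere.

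In case 2, consider the scalar ensemble with input $b$ whose modes are the diagonal entries $a_1,\dots,a_n$. Its set $\mathcal R$ lies in the closed absolutely convex hull of the functions $e^{t_1a_1}\cdots e^{t_na_n}b$, with $t_i\in[0,T]$. These all belong to one class $\mathcal S(M)$. Hence $d_N\le C^{N+1}(N!)^{-\gamma}$, and Corollary 3.6 gives $\gamma\le1/D$.

In case 3, use the commuting symmetric modes $A\otimes I$ and $I\otimes A$, with input matrix $bI_{n^2}$. Assumption 3.1 holds with $X=A\otimes I$. The same argument gives $d_{n^2N}\le C^{N+1}(N!)^{-\gamma}$, so $\delta<\infty$ by Theorem 3.2. The matrices $A^i\otimes A^j$ are therefore linearly dependent. Any nontrivial relation among them defines the required curve.

*Case 1.* The degrees occurring in the algebra include all large multiples of $g$. Choose monic elements $p_1,\dots,p_{N_1/g}$ of the algebra whose degrees are distinct modulo $N_1$. Let $\varrho>0$ be the spectral radius of the leading coefficient of $A$. For each $j\ge1$, choose an entry $q_j$ of $A^j$ whose coefficient of $\beta^{jN_1}$ has modulus at least $\varrho^j/n$.

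The products $p_iq_j$ with $1\le j\le k$ have distinct degrees in $\beta$, and they are polynomials of degree at most $k+O(1)$ in the entries. Thus $D\ge N_1/g$. Conversely, polynomials of degree at most $k$ in the entries take at most $kN_1/g+1$ different degrees in $\beta$. Hence $D=N_1/g$.

Suppose that $\gamma>1/D$. Fix $\kappa\in(1/\gamma,D)$ and put $N=\lfloor\kappa k\rfloor$. The entries of $e^{tA}p_i\phi_0$, $0\le t\le T$, lie in one class $\mathcal S(M)$. Apply Lemma 3.3 with $J=2k$ to their components orthogonal to $V_N$. For $j\le k$ and large $k$, this gives
$$
\operatorname{dist}(p_iq_j\phi_0,V_N)\le k!\,C^k\Bigl((N!)^{-\gamma}+\frac1{(2k)!}\Bigr)\le e^{-ck\log k}
$$
for some $c>0$.

The $Dk$ vectors $p_iq_j\phi_0$ have norms at most $C^k$. The operator with these columns therefore has all singular values at most $C^k$, and all but $N$ of them at most $\sqrt{Dk}\,e^{-ck\log k}$. So the volume spanned by the vectors is at most $e^{-c'k^2\log k}$, for some $c'>0$.

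On the other hand, the set $E=\{|\phi_0|\ge1/2\}$ has positive measure, and $\int_E\log|\beta-\zeta|\,\mathrm d\beta$ is bounded below uniformly in $\zeta\in\mathbb C$. By Jensen's inequality, $\|p\phi_0\|\ge C^{-1-\deg p}$ for every monic polynomial $p$. Order the vectors by degree. Each is then at distance at least $C^{-k}$ from the span of its predecessors. The volume is thus at least $C^{-k^2}$, a contradiction for large $k$. ∎

A nonzero symmetric matrix is not nilpotent, so case 1 covers every nonconstant symmetric polynomial ensemble. For $n\ge2$ we generically have $g=1$, because a combination of two entries has degree $N_1-1$. The Legendre rate $1/N_1$ is then the best among all moment transforms.

**Example 4.3.** Let $A(\beta)=\operatorname{diag}(\beta,2+e^\beta)$ and $B=(1,1)'$. The eigenvalues are strictly increasing and have disjoint ranges, so the Weierstrass theorem shows that the ensemble is $L^2$-ensemble controllable. It is also symmetric, with entire coefficients. However, $D=\infty$. No orthonormal basis of $L^2(K)$ makes its moment system banded, and none satisfies (4.1) for any $\gamma>0$.

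## 5. Conclusion

Under Assumption 3.1, factorial convergence of schedule-independent linear models is an algebraic property of the ensemble. For generic polynomial ensembles with at least two modes, Legendre moments already achieve the best exponent. For generic symmetric time-invariant polynomial ensembles with $n\ge2$, they achieve the best exponent in the uniform estimate (4.1). We have not treated time-varying ensembles that fail complete reducibility. For general noncommuting modes or several inputs, the factor $m\nu$ between the two ends of (3.2) remains.

## Appendix A. Traces and Growth

We use three standard facts about complex $d\times d$ matrices; see [5, 12, 13].

- **(F1)** The trace of a word of length $l$ is a universal polynomial, of degree at most $l$, in the traces of words of length at most $d^2$.
- **(F2)** The Capelli polynomial
$$
\mathsf c(x_1,\dots,x_{d^2};y)=\sum_\pi\operatorname{sgn}(\pi)\,y_0x_{\pi(1)}y_1\cdots x_{\pi(d^2)}y_{d^2}
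$$
does not vanish identically.
- **(F3)** Razmyslov's identity holds: $\sum_i\mathsf c(x_1,\dots,vx_i,\dots,x_{d^2};y)=d\operatorname{tr}(v)\,\mathsf c(x_1,\dots,x_{d^2};y)$.

The following is a standard kind of consequence of these facts. We include the proof for completeness.

**Proposition A.1.** *Under (H1), $\delta<\infty$ if and only if the modes are spectrally algebraic.*

*Proof.* For $d\le n$, let $\Sigma_d$ be the set of trace vectors that come from irreducible subspaces $U$ of dimension $d$.

Suppose that each $\Sigma_d$ lies on a curve, and let $\deg P\le k$. By (F1), the quantities $\operatorname{tr}(P(\beta)A_\sigma(\beta))|_U$ with $|\sigma|\le n^2$ are polynomial functions of degree at most $k+n^2$ on $\Sigma_d$. They therefore range over a space of dimension $O(k)$. If they all vanish, then $P(\beta)|_U=0$ for every $U$, by Burnside's theorem. By (H1), $P(\beta)=0$ almost everywhere. Thus $h(k)=O(k)$.

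Conversely, suppose that $h(k)=O(k)$. Since $\mathcal F$ has countable dimension, we may restrict $\beta$ to a set of full measure on which every $P$ that vanishes almost everywhere vanishes identically. Fix $d$, and let $J_1,\dots,J_s\in\mathcal F$ be the values of $\mathsf c$ on words of length at most $n^2$. By (F2), multilinearity, and Burnside's theorem, some $J_l$ is nonzero on each irreducible $U$ of dimension $d$.

Let $f$ be a polynomial of degree at most $k$ in the trace coordinates. Iterating (F3) gives $J_{l,f}\in\mathcal F$, linear in $f$ and of degree at most $n^2k+O(1)$, that acts as $fJ_l$ on every such $U$. If all $J_{l,f}$ vanish almost everywhere, then $f$ vanishes on $\Sigma_d$. The Hilbert function of $\Sigma_d$ is therefore at most $s\,h(n^2k+O(1))=O(k)$. Hence $\Sigma_d$ lies on a curve. ∎
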